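# The Optimal Cost of Approximation in Online Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Online mirror descent (OMD) is universal: with a suitable regularizer it attains the minimax regret $V_T$, provided that its subproblems are solved exactly. Recent work shows that some standard regularizers are fragile when the subproblems are solved only approximately. This leaves open whether a better regularizer would remove the problem. In this work we study the best regret that *any* regularizer can guarantee under subproblem error $\delta$.

For every convex body, once $\delta$ is below a threshold polynomial in the inverse dimension, the answer is $\Theta(V_T+T(\kappa\delta)^{1/3})$. Here $\kappa$ is the squared Banach–Mazur distance from the norm of the problem to a Euclidean norm. For $n$ experts, and for $n\times n$ density matrices, the answer is $\Theta(\min\{T,\sqrt{T\log n}+T(n\delta)^{1/3}\})$ for all $n$, $T$ and $\delta$. We also determine the full tradeoff on $\ell_p$ balls. Follow-the-Regularized-Leader, in contrast, achieves $O(V_T+T\delta)$ on every domain. The lower bounds assume neither smoothness, strong convexity nor separability of the regularizer.

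## 1 Introduction

Mirror descent (Nemirovski and Yudin, 1983; Beck and Teboulle, 2003) adapts to the geometry of a problem through the choice of a regularizer. On a convex set $K\subset\mathbb R^d$, with regularizer $R$, learning rate $\eta$ and losses $\ell_t$, its online version plays
$$w_{t+1}\in\arg\min_{w\in K}\{\eta\langle \ell_t,w\rangle+D_R(w\|w_t)\}.\tag{1}$$
Choosing $R$ well is enough to match any other online algorithm (Srebro et al., 2011; Gatmiry et al., 2024). This is how, for instance, the regret against $n$ experts comes to depend only on $\log n$.

Usually (1) has to be solved numerically. Schlisselberg, Sherman, Koren and Mansour (2025) showed that the resulting errors compound, to an extent that depends sharply on the regularizer. Negative entropy needs exponentially small errors, while smooth regularizers, Tsallis entropies and the log-barrier need only polynomially small ones. They asked for a theory covering general regularizers and geometries.

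Since the learner chooses the regularizer, the fragility of a particular one need not be a limitation of the method. In this work we therefore optimize over all regularizers, and ask what regret is possible on a given domain with a solver of given accuracy. We find that universality fails. Inexact OMD pays a second price, governed by the distance of the domain from Euclidean geometry, and no regularizer avoids it.

### 1.1 Summary of contributions

Suppose (1) is solved to additive error $\varepsilon$. Rescaling $(R,\eta,\varepsilon)$ by a common factor leaves the algorithm unchanged, so we compare regularizers at the same value of $\delta=\varepsilon/\eta$, the error in units of loss.

- First, we show that the optimal regret on any convex body is $\Theta(V_T+T(\kappa\delta)^{1/3})$ for polynomially small $\delta$, with absolute constants (Theorem 2). For polynomially large $T$, the largest error compatible with minimax regret is therefore $\Theta((V_T/T)^3/\kappa)$. Follow-the-Regularized-Leader (FTRL) tolerates $V_T/T$.

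- We then treat larger errors. On symmetric bodies the optimal regret is $\Theta(V_T+T\rho_K(\delta))$, where the *error floor* $\rho_K(\delta)$ is a geometric quantity independent of the horizon. This holds whenever the floor is at most $1/\log(e/\delta)$ (Theorem 4).

- Finally, we determine the optimal regret for all parameter values on the simplex, the spectraplex and $\ell_p$ balls (Theorems 5 and 6). In particular, with $1/\delta$ experts every regularizer has linear regret.

| Decision set | Optimal regret of inexact OMD | Range |
|---|---|---|
| any convex body | $V_T+T(\kappa\delta)^{1/3}$ | $(\kappa\delta)^{1/3}\le d^{-3/2}$ |
| symmetric body | $V_T+T(\kappa\delta)^{1/3}$ | $(\kappa\delta)^{1/3}\le d^{-1/2}$ |
| symmetric body | $V_T+T\rho_K(\delta)$ | $\rho_K(\delta)\le 1/\log(e/\delta)$ |
| simplex, spectraplex | $\min\{T,\sqrt{T\log n}+T(n\delta)^{1/3}\}$ | all |
| $\ell_p$ ball, $1<p<\infty$ | $V_T+T\min\{(\kappa\delta)^{1/3},\delta^{\min(p-1,1)/(p+1)}\}$ | all |

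*Table 1: Each row is a matching upper and lower bound. Constants are absolute, except that in the last row they depend on $p$.*

### 1.2 Related work

The closest work is Schlisselberg et al. (2025), whose error model we use. They bound the regret for smooth regularizers and for separable barriers, and show that each such barrier needs an error polynomially small in the dimension. We borrow two of their ideas: an approximate optimality condition for upper bounds, and an iterate that stalls under a constant loss for lower bounds. Their lower bounds concern specified families of regularizers. Earlier work on inexact proximal steps is mainly Euclidean (Schmidt et al., 2011; Dixit et al., 2019). Vansover-Hager et al. (2026) study the different problem of sensitivity to initialization.

Universality with exact updates was proved by Srebro et al. (2011), building on Pisier (1975), and sharpened for FTRL by Gatmiry et al. (2024). See also Foster et al. (2018). Our Lemma 7 is a fixed-horizon version of their martingale construction, and we claim no novelty for it. Combining convexity and smoothness through infimal convolution goes back to Asplund (1967).

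A function that is both smooth and strongly convex forces Hilbertian geometry (Kumar et al., 2024; Borchard and Wachsmuth, 2025; cf. Kwapień, 1972). In $\ell_1$ its condition number grows with the dimension (d'Aspremont et al., 2018). Cheng et al. (2019) use Banach–Mazur estimates to bound the regret of quadratic mirror maps from below. These facts suggest the role of $\kappa$, but they do not give our lower bounds. Low regret forces neither smoothness nor strong convexity, and it constrains the regularizer only at points that a trajectory can reach.

## 2 Preliminaries

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. Lower-dimensional sets are viewed inside their affine hull. A loss is admissible if it varies by at most one over $K$:
$$\|\ell\|_*:=\max_{u,u'\in K}\langle\ell,u-u'\rangle\le1 .$$
The corresponding primal norm $\|\cdot\|$ has unit ball $B=K-K$, so $K$ has diameter one. We write $B(x,r)=x+rB$. The regret after $m$ rounds is $\mathrm{Regret}_m(u)=\sum_{t\le m}\langle\ell_t,w_t-u\rangle$.

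Let $V_T$ be the minimax regret over all deterministic algorithms, and put $v_T=V_T/T$. Attaching random signs to a fixed unit loss shows that $V_T\ge\sqrt T/4$.

**Inexact online mirror descent.** We absorb the learning rate by writing $\Phi=R/\eta$. A *regularizer* is a lower semicontinuous convex function $\Phi:K\to\mathbb R\cup\{\infty\}$ that is continuously differentiable on a convex set $U$ with $\operatorname{int}K\subseteq U\subseteq K$. For $y\in U$ let
$$D(x\|y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle .$$
An *exact step* from $y$ is a minimizer over $K$ of $\langle\ell,\cdot\rangle+D(\cdot\|y)$ for an admissible $\ell$. We require exact steps to lie in $U$, so that OMD is well defined. Both barriers and functions that are $C^1$ on all of $K$ qualify.

For $\delta\in(0,1]$, a *$\delta$-trajectory* consists of admissible losses and points $w_t\in U$ such that $w_{t+1}$ minimizes $\phi_t=\langle\ell_t,\cdot\rangle+D(\cdot\|w_t)$ over $K$ to within $\delta$. We study
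$$\mathcal R_K(T,\delta)=\inf_{\Phi,\,w_1}\ \sup_{\delta\text{-trajectories}}\ \max_{u\in K}\ \mathrm{Regret}_T(u).$$
The regularizer and the initialization may depend on $K$, $T$ and $\delta$. Clearly $V_T\le\mathcal R_K(T,\delta)\le T$.

Put $e_t=\ell_t+\nabla\Phi(w_{t+1})-\nabla\Phi(w_t)$. The three-point identity gives
$$\langle\ell_t,w_{t+1}-u\rangle=D(u\|w_t)-D(u\|w_{t+1})-D(w_{t+1}\|w_t)+\langle e_t,w_{t+1}-u\rangle.\tag{2}$$

**Geometric parameters.** Let $\kappa$ be the least number for which some quadratic form $Q$ satisfies
$$\|x\|^2\le Q(x)\le\kappa\|x\|^2\quad\text{for all }x.\tag{3}$$
This is the squared Banach–Mazur distance from $B$ to the Euclidean ball. John's theorem gives $\kappa\le d$.

**Definition 1 (error floor).** A convex $C^1$ function $f$, defined on a neighborhood of a ball $S$, is *$(\rho,\delta)$-regular on $S$* if for all $x,y\in S$,
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|x-y\|-\rho,\tag{C}$$
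$$\|\nabla f(x)-\nabla f(y)\|_*\le\rho+\frac{\rho^2}{\delta}\|x-y\|.\tag{S}$$
The *error floor* $\rho_K(\delta)$ is the infimum of those $\rho>0$ for which some function is $(\rho,\delta)$-regular on $B$.

Condition (C) asks for curvature only at distances above $\rho$. Condition (S) asks for smoothness only at distances above $\delta/\rho$.

**Additional notation.** The letters $c,c',C$ denote positive absolute constants that may change between occurrences.

## 3 General domains

We begin with the main result. Put $\tau_K=d^{-1/2}$ if $K$ is centrally symmetric, and $\tau_K=d^{-3/2}$ otherwise.

**Theorem 2.** *For every convex body $K\subset\mathbb R^d$, every $T\ge1$ and every $\delta\in(0,1]$,*
$$c\Big(V_T+T\min\{(\kappa\delta)^{1/3},\tau_K\}\Big)\le\mathcal R_K(T,\delta)\le6V_T+6T(\kappa\delta)^{1/3}.$$

To see where the cube root comes from, consider a quadratic regularizer with average regret $\rho$. Its curvature must be at least about $1/\rho$ in every direction, since otherwise alternating losses make it oscillate at a cost above $\rho$ per round. Its curvature must be at most about $\rho^2/\delta$ in every direction, since otherwise the solver may ignore a loss of size larger than $\rho$. The two extreme curvatures have ratio at least $\kappa$, so $\rho^3\gtrsim\kappa\delta$. The theorem shows that non-quadratic regularizers, although they can improve the first term exponentially, cannot improve the second in this range.

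**Corollary 3.** *Let $\delta^*=\sup\{\delta:\mathcal R_K(T,\delta)\le12V_T\}$. If $v_T\le c\,\tau_K$, then*
$$\delta^*=\Theta(v_T^3/\kappa).$$
*For every $K$ and $T$, there is a regularizer with which FTRL, solved to accuracy $v_T$, has regret at most $8V_T$.*

Gradient descent in the metric $Q$ gives $V_T\le\sqrt{\kappa T}$. The hypothesis therefore holds for $T\ge Cd^2$ in the symmetric case, and for $T\ge Cd^4$ in general.

For larger errors the dimension may cease to matter, and the error floor replaces $(\kappa\delta)^{1/3}$.

**Theorem 4.** *For every convex body, every $T$ and every $\delta\in(0,1]$,*
$$\mathcal R_K(T,\delta)\le6V_T+6T\rho_K(\delta).$$
*If $K$ is centrally symmetric, then also*
$$\mathcal R_K(T,\delta)\ge c\Big(V_T+T\min\Big\{\rho_K(\delta),\frac1{\log(e/\delta)}\Big\}\Big).$$

Thus the cost of learning and the cost of approximation add, and one regularizer attains both.

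## 4 Classical domains

### 4.1 The simplex and the spectraplex

The spectraplex is the set of real positive semidefinite $n\times n$ matrices of trace one. We identify the simplex with its diagonal matrices. Up to adding a multiple of the identity, admissible losses have their entries (simplex) or eigenvalues (spectraplex) in $[0,1]$.

**Theorem 5.** *Let $K$ be the simplex or the spectraplex of order $n\ge2$. For every $T$ and every $\delta\in(0,1]$,*
$$\mathcal R_K(T,\delta)=\Theta\Big(\min\big\{T,\ \sqrt{T\log n}+T(n\delta)^{1/3}\big\}\Big).$$

For $T\ge C\log n$, optimal regret therefore requires $\delta=O(n^{-1}(\log n/T)^{3/2})$, whatever the regularizer.

On the simplex, an explicit optimal choice is the shifted entropy $R(w)=\sum_i(w^i+\frac1n)\log(w^i+\frac1n)$. It is $\frac12$-strongly convex and $n$-smooth in $\ell_1$, and has range $O(\log n)$. Theorem 2 of Schlisselberg et al. (2025) bounds its regret by $O(\eta^{-1}\log n+\eta T+T\sqrt{n\delta/\eta})$. Taking $\eta=\sqrt{\log n/T}+(n\delta)^{1/3}$ matches our lower bound.

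### 4.2 $\ell_p$ balls

**Theorem 6.** *Let $K$ be the unit ball of $\ell_p^d$ with $1<p<\infty$, and put $\alpha=\min\{p-1,1\}/(p+1)$. For every $d$, $T$ and $\delta\in(0,1]$,*
$$\mathcal R_K(T,\delta)=\Theta_p\Big(V_T+T\min\big\{(d^{|1-2/p|}\delta)^{1/3},\ \delta^{\alpha}\big\}\Big).$$

Here $\kappa=d^{|1-2/p|}$. A dimension-free guarantee is possible, but its exponent is worse than $1/3$ unless $p=2$.

This also shows that the threshold $d^{-1/2}$ in Theorem 2 cannot be replaced by $d^{-b}$ with $b<1/2$. Choose $p$ with $b<1/p<1/2$, and $\delta$ with $(\kappa\delta)^{1/3}=d^{-b}$. Then $\delta^\alpha$ is smaller than $d^{-b}$ by a power of $d$.

## 5 Analysis overview

Section 5.1 describes the optimal regularizer. Section 5.2 shows that any regularizer with low regret is regular on a ball, and Section 5.3 relates regularity to $\kappa$. Proofs omitted here are in the appendices.

### 5.1 The optimal regularizer

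We start from a function that is optimal in the absence of errors.

**Lemma 7.** *There is a lower semicontinuous convex $\Psi:K\to[-V_T,0]$ with the following properties.*

1. *If $g$ is $\Psi$ plus a linear function and $x$ minimizes $g$ over $K$, then $g(y)\ge g(x)+\|y-x\|-2v_T$ for all $y\in K$.*
2. *The FTRL iterates $p_t\in\arg\min_K\{\Psi+\sum_{s<t}\langle\ell_s,\cdot\rangle\}$ satisfy $\|p_{t+1}-p_t\|\le4v_T$, and have regret at most $5V_T$ at all times up to $T$.*
3. *Playing $\delta$-minimizers instead gives regret at most $7V_T+\delta T$.*

Given a regular function $f$, we run OMD with
$$\Phi(w)=2\min_{y\in K}\{\Psi(y)+f(w-y)\}.\tag{4}$$
It inherits its range from $\Psi$, its smoothness from $f$, and its curvature from both.

### 5.2 From low regret to regularity

Fix $\Phi,w_1,T,\delta$, and let $\rho T$ be the worst-case regret. By padding with zero losses, shorter trajectories also have regret at most $\rho T$.

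All our lower bounds are immediate if $\rho$ exceeds a fixed constant. Throughout this subsection and Appendices B and D, we therefore assume that $\rho$ is below a sufficiently small absolute constant. Since $\rho\ge v_T\ge1/(4\sqrt T)$, both $T$ and $\rho T$ are then as large as any constant we need. Set
$$\gamma=2^{-21},\qquad A=2/\gamma,\qquad\lambda=5(4A+1)\rho,\qquad\beta=\lambda^2/\delta .$$
Thus $\lambda$ is a constant multiple of $\rho$, and $50\rho\le\lambda\le1/256$.

To exploit a weakness of $\Phi$, the adversary must first bring the learner to it. On the way, the learner may accumulate negative regret that cancels the later damage. The first lemma prevents this for all comparators at once, by having the adversary run a no-regret algorithm of its own.

**Lemma 8 (base point).** *For every $z\in K$ there is a trajectory of at most $T/4$ exact steps, ending at a point $w^\circ$, such that:*

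1. *its regret against every $u\in K$ is at least $-A\rho T$;*
2. *$\|w^\circ-(1-\gamma)z-\gamma p\|\le10\rho$ for some $p\in K$;*
3. *every exact step from $w^\circ$ lies within $50\rho$ of $w^\circ$.*

**Definition 9.** A point is *accessible* if it ends a $\delta$-trajectory of at most $T/2$ rounds whose regret against every $u\in K$ is at least $-4A\rho T$.

**Lemma 10 (oscillating and stalling).** *Let $x,y$ be accessible, and put $e=\nabla\Phi(x)-\nabla\Phi(y)$.*

1. *If $\|e\|_*\le1$, then $D(x\|y)+D(y\|x)=\langle e,x-y\rangle\le\lambda$.*
2. *If $\|e\|_*\le1$ and $\langle e,x-y\rangle\le\delta$, then $\|e\|_*<\lambda$.*
3. *If the whole segment $[x,y]$ is accessible, then $\|e\|_*\le\lambda+\beta\|x-y\|$.*

*Proof.* For part 1, the loss $e$ gives an exact step from $x$ to $y$, and $-e$ gives one back. Each cycle adds $\langle e,x-y\rangle$ to the regret against every comparator. There is time for $\lfloor T/4\rfloor\ge T/5$ cycles, and the regret can rise by at most $(4A+1)\rho T$.

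For part 2, staying at $x$ under the loss $e$ has suboptimality $D(x\|y)\le\delta$. Doing so for the remaining rounds, of which there are at least $T/2$, shows that $\langle e,x-u\rangle\le2(4A+1)\rho$ for all $u\in K$. Likewise $\langle-e,y-u'\rangle\le2(4A+1)\rho$ for all $u'\in K$. Add these inequalities and use $\langle e,x-y\rangle\ge0$ to get $\|e\|_*\le4(4A+1)\rho<\lambda$.

For part 3, the gradient changes by less than $\lambda$ on a subsegment of length at most $\delta/\lambda$. Otherwise, by continuity, two of its points would have a gradient difference of norm exactly $\lambda$, contradicting part 2. Divide $[x,y]$ into $\lceil\lambda\|x-y\|/\delta\rceil$ such pieces. ∎

The next two lemmas supply accessible points. Put $r_T=\rho T/(4\beta)$, a constant multiple of $T\delta/\rho$.

**Lemma 11.** *Let $y$ be $w^\circ$ or an exact step from $w^\circ$. Every $x\in\operatorname{int}K$ with $\|x-y\|<r_T$ is accessible. Every $x\in K$ with $\|x-y\|<r_T$ satisfies*
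$$D(x\|y)\le\lambda\|x-y\|+\tfrac\beta2\|x-y\|^2 .$$

**Lemma 12.** *Suppose $K=-K$, $z=0$ and $\rho\le c/\log(e/\delta)$. Then $B(w^\circ,1/32)$ lies in $\operatorname{int}K$ and all its points are accessible.*

Oscillation controls only steps that can be reversed, and a step that hits the boundary may not be reversible. A continuity argument starting from $w^\circ$ gets around this.

**Lemma 13.** *If $r\ge48\lambda$ and all points of $B(w^\circ,r)\subset\operatorname{int}K$ are accessible, then $\Phi$ is $(12\lambda,\delta)$-regular on $B(w^\circ,r/2)$.*

### 5.3 From regularity to geometry

Regularity does not bound the Hessian at any single point. We instead average the Hessian against a Gaussian whose covariance certifies the value of $\kappa$.

**Lemma 14.** *If some function is $(\rho,\delta)$-regular on a ball of radius $r$, and $\rho\le\min\{1/120,\ r/(8\sqrt d)\}$, then $\rho^3\ge\kappa\delta/120$.*

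**Implications for the main theorems.** Since $\mathcal R_K\ge V_T$, each lower bound needs an argument only for its second term.

*Proof of Theorem 4.* The upper bound is proved in Appendix A. For the lower bound, translate $K$ so that $K=-K$. If $\rho>c/\log(e/\delta)$, we are done. Otherwise Lemmas 12 and 13 show that $\Phi$ is $(12\lambda,\delta)$-regular on $B(w^\circ,1/64)$. Then $f(x)=64\,\Phi(w^\circ+x/64)$ is $(768\lambda,\delta)$-regular on $B$, so $\rho_K(\delta)\le C\rho$. ∎

*Proof of Theorem 2.* Take $Q$ from (3), $s=(\kappa\delta)^{1/3}$ and $f=Q/(8s)$. The left side of (C) is at least $\|x-y\|^2/(4s)\ge\|x-y\|-s$. The gradient has Lipschitz constant at most $\kappa/(4s)\le s^2/\delta$. Hence $\rho_K(\delta)\le(\kappa\delta)^{1/3}$, and Theorem 4 gives the upper bound.

Lemma 14 with $r=1$ gives $\rho_K(\delta)\ge c\min\{(\kappa\delta)^{1/3},d^{-1/2}\}$. This minimum is at most
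$$\big((d\delta)^{1/3}\big)^{3/5}\big(d^{-1/2}\big)^{2/5}=\delta^{1/5}\le C/\log(e/\delta).$$
Theorem 4 now gives the lower bound for symmetric $K$.

For general $K$, we may assume that $\rho^3\le\kappa\delta$ and $\rho\le cd^{-3/2}$ for a small $c$. Apply Lemma 8 with $z$ the centroid. The classical inclusion $z-K\subseteq d(K-z)$ gives $B(z,\frac1{d+1})\subseteq K$, so $B(w^\circ,\frac1{4d})\subset\operatorname{int}K$. Moreover,
$$T\delta/\rho\ge T\rho^2/\kappa\ge1/(16d).$$
By Lemma 11, a ball $B(w^\circ,c'/d)$ is accessible, where $c'$ does not depend on $c$. For small enough $c$, Lemmas 13 and 14 apply and yield $(12\lambda)^3\ge\kappa\delta/120$. ∎

*Proof of Corollary 3.* The upper bound of Theorem 2 gives $\delta^*\ge v_T^3/\kappa$. If $\mathcal R_K(T,\delta)\le12V_T$, its lower bound gives $\min\{(\kappa\delta)^{1/3},\tau_K\}\le Cv_T<\tau_K$, and so $\delta\le C^3v_T^3/\kappa$. The claim about FTRL is Lemma 7(3). ∎

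## 6 Discussion

A non-Euclidean regularizer can remove the distance to Euclidean space from the cost of learning. Our results show that, at small errors, this distance reappears in the cost of approximation. The effect matters most for inner solvers whose running time is polynomial in $1/\delta$. A linearly convergent solver pays for it only logarithmically.

Two gaps remain. We do not know whether the cap $1/\log(e/\delta)$ in Theorem 4 is necessary, or what the best threshold $\tau_K$ is for asymmetric bodies. Our model also has a time-independent regularizer and learning rate, worst-case errors, and all losses of range at most one. Time-varying regularizers and restricted loss sets are left open.

## Appendix structure

Appendix A proves the upper bounds. Appendix B proves the remaining lemmas of Section 5.2, and Appendix C proves Lemma 14. Appendices D and E prove Theorems 5 and 6.

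## A Upper bounds

### A.1 Proof of Lemma 7

Let $N(\theta)=\max_{u\in K}\langle\theta,u\rangle$. Consider martingales $S_m=\sum_{t\le m}\epsilon_t\xi_t$, where the $\epsilon_t$ are independent uniform signs, $\xi_t$ depends only on earlier signs, and $\|\xi_t\|_*\le1$. Define the convex function
$$F(\theta)=\sup\mathbb E\,[N(\theta+S_\tau)-v_T\tau],$$
where the supremum is over these martingales and all bounded stopping times $\tau$.

Split time into blocks of length $T$, and condition on the past at the start of a block. Within the block, every algorithm has zero expected loss against the losses $-\epsilon_t\xi_t\mathbf 1_{t\le\tau}$. Its expected regret is thus the expectation of $N$ at the stopped increment of the block, and this expectation is at most $V_T$. Blocks that start after $\tau$ contribute zero. By subadditivity,
$$\mathbb EN(S_\tau)\le V_T\,\mathbb E\lceil\tau/T\rceil\le V_T+v_T\mathbb E\tau .$$
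Hence $N\le F\le N+V_T$. Prepending one step to a pair of martingales shows that
$$F(\theta+\xi)+F(\theta-\xi)\le2F(\theta)+2v_T\qquad(\|\xi\|_*\le1).$$

The conjugate $\Psi=F^*$ has domain $K$ and values in $[-V_T,0]$. For $x,y\in K$ with midpoint $m$, Fenchel's inequality at $\theta\pm\xi$ gives
$$\Psi(x)+\Psi(y)\ge2\langle\theta,m\rangle-2F(\theta)+\langle\xi,x-y\rangle-2v_T .$$
Maximizing over $\theta$ and $\xi$ yields $\Psi(x)+\Psi(y)-2\Psi(m)\ge\|x-y\|-2v_T$. The same holds for $g$, and $g(m)\ge g(x)$ gives part 1.

Apply part 1 at both $x$ and $y$. For subgradients $\theta\in\partial\Psi(x)$ and $\theta'\in\partial\Psi(y)$, this gives
$$\langle\theta-\theta',x-y\rangle\ge\max\{0,\ 2\|x-y\|-4v_T\}\ge\|x-y\|-2v_T.\tag{5}$$
For consecutive FTRL iterates the left side is $\langle\ell_t,p_t-p_{t+1}\rangle\le\|p_t-p_{t+1}\|$. The first inequality in (5) then gives $\|p_t-p_{t+1}\|\le4v_T$. The be-the-leader inequality bounds the regret by the range of $\Psi$ plus $\sum_t\langle\ell_t,p_t-p_{t+1}\rangle$, which totals at most $5V_T$.

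Finally, by part 1 any $\delta$-minimizer is within $\delta+2v_T$ of $p_t$. This proves part 3. ∎

### A.2 Proof of the upper bound in Theorem 4

Let $f$ be $(\rho,\delta)$-regular on $B$. We show that $\mathcal R_K\le6V_T+6\rho T$, and may assume $\rho\le1/4$. At distance one, (C) and (S) give $1-\rho\le\rho+\rho^2/\delta$, so $\delta\le2\rho^2\le\rho$. Subtracting an affine function, assume that $f\ge f(0)=0$.

Define $\Phi$ by (4). It is convex on a neighborhood of $K$. Let $y$ attain the minimum at $w$. The differentiable function $2\Psi(y)+2f(\cdot-y)$ touches $\Phi$ from above at $w$, so $\Phi$ is differentiable, and hence $C^1$. Together with the optimality of $y$, this gives
$$\tfrac12\nabla\Phi(w)=\nabla f(w-y)\in\partial\Psi(y).$$
Note that $w-y\in B$ whenever $w\in K$.

*Range.* On $K$ we have $-2V_T\le\Phi\le0$. Initialize at a minimizer $w_1$ of $\Phi$ over $K$. Then $D(u\|w_1)\le2V_T$ for all $u\in K$.

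*Curvature.* Decompose $w-w'=(y-y')+((w-y)-(w'-y'))$. Applying (5) to the first part and (C) to the second gives
$$\langle\nabla\Phi(w)-\nabla\Phi(w'),w-w'\rangle\ge2(\|w-w'\|-\rho-2v_T).$$
Write $D(w+h\|w)=\int_0^1\langle\nabla\Phi(w+sh)-\nabla\Phi(w),h\rangle\,ds$ and keep only $s\ge1/2$. We obtain $D(w+h\|w)\ge\|h\|-2\rho-4v_T$, and therefore
$$\langle\ell_t,w_t-w_{t+1}\rangle-D(w_{t+1}\|w_t)\le2\rho+4v_T.\tag{6}$$

*Errors.* The touching function and (S) give $D(w+h\|w)\le2\rho\|h\|+\rho^2\|h\|^2/\delta$ for $w,w+h\in K$. Compare $\phi_t$ at $w_{t+1}$ and at $w_{t+1}+s(u-w_{t+1})$, with $s=\delta/\rho\le1$:
$$-\delta\le s\langle e_t,u-w_{t+1}\rangle+2\rho s+\rho^2s^2/\delta .$$
Thus $\langle e_t,w_{t+1}-u\rangle\le4\rho$.

Summing (2) and (6) over $t$ bounds the regret by $2V_T+T(2\rho+4v_T)+4\rho T=6V_T+6\rho T$. ∎

## B Accessible points

### B.1 Proof of Lemma 8

Let $p_t$ be the FTRL iterates of Lemma 7 for the *negated* losses, and put $z_t=(1-\gamma)z+\gamma p_t$. Then $\|z_{t+1}-z_t\|\le4\gamma v_T\le\rho$. Let $G_m=\sum_{t\le m}\langle\ell_t,w_t-z_t\rangle$. For $m\le T$ and $u\in K$, Lemma 7(2) gives
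$$G_m\le(1-\gamma)\mathrm{Regret}_m(z)+\gamma\,\mathrm{Regret}_m(u)+5\gamma V_T .$$
In particular,
$$G_m\le2\rho T\qquad\text{and}\qquad\gamma\,\mathrm{Regret}_m(u)\ge G_m-2\rho T.\tag{7}$$

In round $t$, apply the first applicable rule below.

- (a) If $\|w_t-z_t\|\ge10\rho$, choose a unit loss with $\langle\ell_t,w_t-z_t\rangle=\|w_t-z_t\|$ and take an exact step.
- (b) If some exact step from $w_t$ has length greater than $50\rho$, take that step with its loss.
- (c) Stop, and set $w^\circ=w_t$.

A round of type (a) adds at least $10\rho$ to $G$. A round of type (b) subtracts at most $10\rho$, and leaves the iterate at distance at least $39\rho$ from $z_{t+1}$. The next round is then of type (a), and the two together add more than $20\rho$.

After $m$ rounds we therefore have $G_m\ge10\rho(m-2)$. By (7), the process stops within $T/5+2\le T/4$ rounds. Its last round, if there is one, is not of type (b), so $G_m\ge0$ at stopping. Now (7) gives part 1, and the stopping rule gives parts 2 and 3. ∎

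### B.2 Proof of Lemma 11

Let $x\in\operatorname{int}K$, so that $[y,x]\subseteq U$. Put $x_0=y$. Let $x_{j+1}$ be the first point of $[x_j,x]$ whose gradient differs from $\nabla\Phi(x_j)$ by a vector of norm one, or $x$ if there is no such point. Every $x'\in[x_j,x_{j+1}]$ is an exact step from $x_j$, with loss $\nabla\Phi(x_j)-\nabla\Phi(x')$.

Each round changes the regret by at most one. For $j<\lfloor\rho T\rfloor$, the points of $[x_j,x_{j+1}]$ are thus reached within $T/4+1+\rho T\le T/2$ rounds, with regret at least $-(A+2)\rho T$. They are therefore accessible.

For such $j$, if $x_{j+1}\ne x$, then Lemma 10(3) gives $\|x_{j+1}-x_j\|\ge(1-\lambda)/\beta\ge1/(2\beta)$. Since $\lfloor\rho T\rfloor/(2\beta)\ge r_T$, these pieces cover $[y,x]$.

Integrating Lemma 10(3) along the segment gives the bound on $D(x\|y)$. Lower semicontinuity extends it to boundary points $x$. ∎

### B.3 Proof of Lemma 12

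Here $K=B(0,1/2)$ and $\|w^\circ\|\le1/100$. If $T\ge1/\delta$, then $r_T\ge\rho/(4\lambda^2)>1$ and Lemma 11 suffices. Assume that $T<1/\delta$.

For a target $x\in B(w^\circ,1/6)$, define $y_0=w^\circ$ and
$$y_{j+1}\in\arg\min_{y\in K}\{\|y-x\|+D(y\|y_j)\}.$$
The distances $\|y_j-x\|$ do not increase, so all $y_j$ are interior points. By optimality, $\ell_j=\nabla\Phi(y_j)-\nabla\Phi(y_{j+1})$ is a subgradient of $\|\cdot-x\|$ at $y_{j+1}$. These are therefore exact OMD steps with $e_j=0$, and
$$\langle\ell_j,y_j-x\rangle\ge\langle\ell_j,y_{j+1}-x\rangle=\|y_{j+1}-x\|.\tag{8}$$

Run $m=\lfloor T/4\rfloor-1\ge T/5$ steps. By (2), the added regret against $u$ is the affine function
$$J(u)=\sum_{j<m}\langle\ell_j,y_j-u\rangle=\sum_{j<m}D(y_j\|y_{j+1})+D(u\|w^\circ)-D(u\|y_m),$$
where the second equality holds for $u\in U$. Lemma 8(1) implies that $J\le M_0:=(A+1)\rho T$ on $K$.

**Step 1: bounding the gradient.** By (8), $m\|y_m-x\|\le J(x)\le M_0$, so $\|y_m-x\|\le\lambda$. Also $D(y_m\|w^\circ)\le J(y_m)\le M_0$. The closed convex set $E=\{y\in K:D(y\|w^\circ)\le M_0\}$ therefore satisfies $B(w^\circ,1/6)\subseteq E+\lambda B$. Comparing support functions gives
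$$E\supseteq B(w^\circ,1/6-\lambda)\supseteq B(w^\circ,1/8).$$
Since $D(\cdot\|w^\circ)$ is convex and nonnegative, its gradient has norm at most $16M_0$ on $B(w^\circ,1/16)$. Any two gradients of $\Phi$ on that ball thus differ by at most $M:=32M_0$. Note that $1\le M\le T$.

**Step 2: reaching the target.** Now let $x\in B(w^\circ,1/32)$, so that all $y_j$ lie in $B(w^\circ,1/16)$. By (2), (8) and Step 1,
$$D(x\|y_j)-D(x\|y_{j+1})\ge\|y_{j+1}-x\|\ge D(x\|y_{j+1})/M .$$
Using $D(x\|y_0)\le M<1/\delta$ and the hypothesis on $\rho$, we get
$$D(x\|y_m)\le Me^{-m/(2M)}\le\delta^{-1}e^{-c'/\rho}\le\delta .$$
One more round with zero loss may therefore move to $x$. The total number of rounds is at most $T/2$.

For $u\in K$, the point $u'=(3x-u)/2$ lies in $K$. Since $J$ is affine and $J(x)\ge0$, we have $J(u)=3J(x)-2J(u')\ge-2M_0$. The total regret is at least $-(3A+2)\rho T$, so $x$ is accessible. ∎

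### B.4 Proof of Lemma 13

Condition (S) follows from Lemma 10(3). For (C), consider the continuous function
$$\mu(x)=\min_{\|y-x\|=12\lambda}D(y\|x),\qquad x\in B(w^\circ,r/2).$$

**Step 1: $\mu(w^\circ)\ge11\lambda$.** Given $y$, choose a unit $\xi$ with $\langle\xi,y-w^\circ\rangle=\|y-w^\circ\|$. Let $x'$ be an exact step from $w^\circ$ with loss $-\xi$. By Lemma 8(3),
$$D(y\|w^\circ)-\|y-w^\circ\|\ge D(x'\|w^\circ)-\langle\xi,x'-w^\circ\rangle\ge-50\rho\ge-\lambda .$$

**Step 2: $\mu(x)>3\lambda$ implies $\mu(x)\ge6\lambda$.** Fix $y$ with $\|y-x\|=12\lambda$, and let $y'$ minimize $D(\cdot\|x)+\frac34\|\cdot-y\|$ over $K$. Comparison with $x$ gives $\|y'-y\|\le12\lambda$. Thus $y'$ is an accessible interior point, and optimality gives $\|\nabla\Phi(y')-\nabla\Phi(x)\|_*\le3/4$.

Choose $\xi$ with $\|\xi\|_*=1/4$ and $\langle\xi,x-y'\rangle=\|x-y'\|/4$. The function $D(\cdot\|x)-\langle\xi,\cdot-x\rangle$ vanishes at $x$. It is positive on the boundary of $B(x,12\lambda)$, because $\mu(x)>3\lambda$. It therefore has a minimizer $x'$ inside this ball, with $\nabla\Phi(x')=\nabla\Phi(x)+\xi$.

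The gradients at $y'$ and $x'$ differ by at most one, so Lemma 10(1) gives
$$\lambda\ge D(y'\|x')=D(y'\|x)+D(x\|x')+\langle\xi,x-y'\rangle\ge\|x-y'\|/4 .$$
Hence $\|y'-y\|\ge8\lambda$. By the choice of $y'$, we conclude that $D(y\|x)\ge\frac34\|y'-y\|\ge6\lambda$.

**Conclusion.** The ball is connected and $\mu$ omits the interval $(3\lambda,6\lambda)$. By Step 1, $\mu\ge6\lambda$ throughout. If $\|x-y\|\ge12\lambda$, convexity shows that both $D(y\|x)$ and $D(x\|y)$ are at least $\|x-y\|/2$. Adding them proves (C). For closer pairs, (C) follows from monotonicity of the gradient. ∎

## C Proof of Lemma 14

Let $f$ be the regular function, center its ball at the origin, and write $b=\rho^2/\delta$. Conditions (C) and (S) are preserved by averaging translates. After mollifying, we may assume that $f$ is smooth and regular on the ball of radius $r'=0.9r$. Put $s=r'/4$, so that $\rho^2d/s^2\le1/2$.

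Parametrize a line by $\|\cdot\|$-length, and let $I$ be an interval of it inside the ball. By (C), the derivative of $f$ rises by at least $1/2$ over each length $2\rho$. Together with (S), this gives
$$\tfrac12\Big\lfloor\frac{|I|}{2\rho}\Big\rfloor\le\int_If''\le\rho+b|I|.\tag{9}$$

**Step 1: a certificate for $\kappa$.** This step is the classical optimality condition for the Banach–Mazur distance, which goes back to Ader (1938). Let $\mathcal C=\operatorname{conv}\{uu^\top:\|u\|=1\}$. We claim that $\mathcal C$ meets $\kappa\mathcal C$.

Otherwise, strict separation gives a quadratic form whose minimum $m$ and maximum $M$ on the unit sphere satisfy $m\le M<\kappa m$. This forces $m>0$, and then contradicts the minimality of $\kappa$.

Hence there are unit vectors $u_j,u_i'$ and positive probability weights $q_j,q_i'$ with
$$\Sigma:=\sum_jq_ju_ju_j^\top=\frac1\kappa\sum_iq_i'u_i'u_i'^\top.\tag{10}$$
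Let $G\sim\mathcal N(0,s^2\Sigma)$. By (3) and the second representation, $\mathbb E\|G\|^2\le\mathbb EQ(G)\le s^2$. Define the quadratic form
$$H(u)=\mathbb E\big[u^\top\nabla^2f(G)u\ \mathbf 1_{\|G\|\le r'}\big].$$
By (10),
$$\kappa\sum_jq_jH(u_j)=\sum_iq_i'H(u_i').\tag{11}$$

For a unit vector $u$ in the range of $\Sigma$, put $\sigma(u)=s\,(u^\top\Sigma^+u)^{-1/2}$, where $\Sigma^+$ is the pseudoinverse. Then $G=G'+\sigma(u)Zu$, with $Z$ standard normal and $G'$ centered and independent of $Z$. Jensen's inequality gives $\mathbb E\|G'\|^2\le s^2$ and $\sigma(u)\le s$. Taking the trace of (10) against $\Sigma^+$ gives
$$\sum_jq_j\,\sigma(u_j)^{-2}\le d/s^2,\qquad\sum_iq_i'\,\sigma(u_i')^{-2}\le\kappa d/s^2.\tag{12}$$

**Step 2: the left side of (11).** Suppose that $\sigma=\sigma(u)\ge\rho$. With probability at least $3/4$ we have $\|G'\|\le r'/2$, and then the segment $G'+[-\sigma,\sigma]u$ lies in the ball. By (9), $f''$ has integral at least $\sigma/(4\rho)$ on this segment. The density of $\sigma Z$ there is at least $1/(5\sigma)$. Hence $H(u)\ge1/(30\rho)$.

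By (12) and Markov's inequality, the indices with $\sigma(u_j)<\rho$ have total weight at most $\rho^2d/s^2\le1/2$. The left side of (11) is therefore at least $\kappa/(60\rho)$.

**Step 3: the right side of (11).** The density of $\sigma Z$ is at most $1/\sigma$, and its superlevel sets are intervals. Integrating the upper bound in (9) over the levels gives $H(u)\le b+\rho/\sigma(u)$. By (12) and Cauchy–Schwarz, the right side of (11) is at most $b+\rho\sqrt{\kappa d}/s\le b+\kappa$.

Thus $\kappa/(60\rho)\le b+\kappa$. Since $\rho\le1/120$, it follows that $\rho^2/\delta=b\ge\kappa/(120\rho)$. ∎

## D Proof of Theorem 5

For both domains, $\|\cdot\|$ is half the trace norm $\|\cdot\|_1$, restricted to traceless matrices. Comparison with the Frobenius norm gives $\kappa\le n$. In both cases it is known that $V_T=\Theta(\min\{T,\sqrt{T\log n}\})$ (Cesa-Bianchi and Lugosi, 2006; Arora et al., 2012; Orabona and Pál, 2015). Theorem 2 then gives the upper bound.

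For the lower bound, use the setting of Section 5.2 with $z=I/n$, and put $a=32\lambda/n$. It suffices to prove that
$$\beta a\ge1/128,\tag{13}$$
since this says $\lambda^3\ge n\delta/4096$. We may assume $\beta a<1$. Then $2a<r_T$, because $\rho T$ is large.

**Step 1: an approximation of the norm.** On the affine hull of $K$, define
$$\psi(x)=\min_{y\in K}\{D(y\|w^\circ)+\|x-y\|\}.$$
By the subdifferential sum rule, any minimizer $y$ is an exact step from $w^\circ$. Lemma 8 gives $\|y-w^\circ\|\le50\rho\le\lambda$ and $\|y-z\|\le\gamma+60\rho\le2\gamma$. In particular,
$$\psi(w^\circ)=0,\qquad\psi(x)\ge\|x-w^\circ\|-\lambda.\tag{14}$$

Suppose that $y\pm h'\in K$ and $\|h'\|\le2a$. Use $y\pm h'$ as candidates in the definition of $\psi(x\pm h)$. By Lemma 11,
$$\begin{aligned}\frac{\psi(x+h)+\psi(x-h)}2-\psi(x)&\le\|h-h'\|+\frac{D(y+h'\|y)+D(y-h'\|y)}2\\&\le\|h-h'\|+2\lambda a+2\beta a^2.\end{aligned}\tag{15}$$

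**Step 2: a random direction is nearly feasible.** Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Take $h=a(\mathbf e_i\mathbf e_i^\top-\mathbf e_j\mathbf e_j^\top)$ with $i,j$ independent and uniform. Its distribution is symmetric.

Let $P$ be the spectral projection of $y$ onto its eigenvalues that are at least $1/(2n)$. Since $\|y-I/n\|_1\le4\gamma$, we have $\operatorname{tr}(I-P)\le8\gamma n$. Put
$$h'=PhP-\frac{\operatorname{tr}(PhP)}{\operatorname{tr}P}\,P .$$
This matrix is traceless, is supported on the range of $P$, and is diagonal if $y$ is. As $|\operatorname{tr}(PhP)|\le a$, its trace norm is at most $3a$ and its operator norm is at most $2a\le1/(2n)$. Thus $\|h'\|\le2a$ and $y\pm h'\in K$.

Since $\operatorname{tr}h=0$, we have $|\operatorname{tr}(PhP)|\le\|h-PhP\|_1$. Therefore
$$\|h-h'\|\le\|h-PhP\|_1\le2a\big(\|\mathbf e_i-P\mathbf e_i\|_2+\|\mathbf e_j-P\mathbf e_j\|_2\big).$$
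The expectation of the right side is at most $4a\sqrt{8\gamma}=a/128$. By (15) and $\lambda\le1/256$, for every $x$,
$$\mathbb E\,\psi(x+h)-\psi(x)\le a\,(1/64+2\beta a).\tag{16}$$

**Step 3: a random walk.** Let $S$ be the sum of $n$ independent copies of $h$. Each index is drawn exactly once among the $2n$ draws with probability $2(1-1/n)^{2n-1}\ge1/8$. Hence $\mathbb E\|S\|\ge na/16$. By (14) and (16),
$$\frac{na}{32}=\frac{na}{16}-\lambda\le\mathbb E\,\psi(w^\circ+S)\le na\Big(\frac1{64}+2\beta a\Big).$$
This proves (13). ∎

## E Proof of Theorem 6

Rescale $K$ so that $\|\cdot\|=\|\cdot\|_p$. Since $\delta^\alpha\le C_p/\log(e/\delta)$, by Theorem 4 it suffices to show that
$$\rho_K(\delta)=\Theta_p\big(\min\{(d^{|1-2/p|}\delta)^{1/3},\delta^\alpha\}\big).$$

**Upper bound.** The first term follows from $\rho_K(\delta)\le(\kappa\delta)^{1/3}$ and $\kappa\le d^{|1-2/p|}$. For the second, take $f(x)=\frac ap\|x\|_p^p$. To verify (S), it is enough by subdivision that the gradient changes by at most $\rho$ over distances at most $\delta/\rho$.

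Let $p\le2$. On $B$, Hölder's inequality bounds the left side of (C) below by $a(p-1)\|x-y\|^2$. A coordinatewise estimate gives $\|\nabla f(x)-\nabla f(y)\|_*\le2a\|x-y\|^{p-1}$. With $a=1/((p-1)\rho)$, condition (C) holds. Condition (S) holds once $\rho^{p+1}\ge2\delta^{p-1}/(p-1)$.

Let $p\ge2$. The left side of (C) is at least $a2^{2-p}\|x-y\|^p$, and $\nabla f$ is $a(p-1)$-Lipschitz on $B$. With $a=2^{p-2}\rho^{1-p}$, condition (C) holds. Condition (S) holds once $\rho^{p+1}\ge(p-1)2^{p-2}\delta$.

**Lower bound.** Let $f$ be $(\rho,\delta)$-regular on $B$. We may assume $\rho\le1/8$. Put $b=\rho^2/\delta$ and $\Delta_hf(x)=f(x+h)+f(x-h)-2f(x)$.

The bounds in (9) hold for increments of the derivative of $f$ along a line. Integrating them gives, for $x\pm h\in B$,
$$\Delta_hf(x)\le\rho\|h\|+b\|h\|^2,\qquad\Delta_hf(x)\ge\frac{\|h\|^2}{16\rho}\quad\text{if }\|h\|\ge2\rho .$$

For $1\le k\le d$, let $h_i=k^{-1/p}\mathbf e_i$ and $X_j=\sum_{i\le j}\epsilon_ih_i$ with independent uniform signs. Then $\|X_k\|=1$. Computing $2\,\mathbb E[f(X_k)-f(0)]$ in two ways gives
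$$\mathbb E\,\Delta_{X_k}f(0)=\sum_{i=1}^k\mathbb E\,\Delta_{h_i}f(X_{i-1}).\tag{17}$$

If $p\le2$, take $k=\min\{d,\lfloor(32\rho^2)^{-p/(p-1)}\rfloor\}$. Bound the left side of (17) from below and the right side from above:
$$\frac1{16\rho}\le\rho k^{1-1/p}+bk^{1-2/p}\le\frac1{32\rho}+bk^{1-2/p}.$$

If $p\ge2$, take $k=\min\{d,\lfloor(2\rho)^{-p}\rfloor\}$, so that $\|h_i\|\ge2\rho$. The opposite bounds give
$$\frac{k^{1-2/p}}{16\rho}\le\rho+b\le\frac1{32\rho}+b .$$

In both cases $\rho^3\ge k^{|1-2/p|}\delta/32$. If $k=d$, this gives the first term of the minimum. Otherwise, substituting the value of $k$ gives $\rho^{(p+1)/(p-1)}\ge c_p\delta$ for $p\le2$, and $\rho^{p+1}\ge c_p\delta$ for $p\ge2$. In either case $\rho=\Omega_p(\delta^\alpha)$. ∎
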